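# The complexity of critical points in multi-period sparse behavioral portfolio optimization: two assets suffice for hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-period sparse behavioral portfolio model adds to a fused LASSO risk model a prospect-theory utility that ranks the gains of different periods. Since the model is nonconvex, the method proposed for it aims only at a critical point. This study determines the complexity of that task. We consider instances with positive definite covariances, a terminal target above the initial wealth, and expected returns that differ across assets in each period. For the Tversky–Kahneman weighting function, and for a general class of weighting functions that are neither convex nor concave, computing an $\varepsilon$-critical portfolio with $\varepsilon$ given in binary is CLS-complete under the Clarke subdifferential and PLS-complete under the limiting subdifferential. Hardness holds with two assets and any fixed regularization parameters, and it persists for very coarse answers. We construct instances, with exponentially ill-conditioned covariances, whose critical holdings all lie in $(0,1)$. Locating a critical portfolio within any fixed maximum-norm distance below $1/2$ is hard on these instances, whereas equal weights attain $1/2$. For efficiently computable convex weighting functions whose decision weights are not too small, a local minimizer can be approximated in polynomial time.

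**Keywords:** portfolio optimization; multi-period; cumulative prospect theory; critical point; CLS; PLS

**Mathematics Subject Classification:** 91G10, 90C60, 90C26

## 1. Introduction

Multi-period portfolio models must balance risk against the cost of holding and trading many assets. Corsaro et al. [2] addressed this with a convex fused LASSO model. A separate line of work describes the investor by cumulative prospect theory (CPT) [3], which weights outcomes according to their ranks. For single-period CPT portfolios, Luxenberg et al. [4] developed local methods based on convex optimization. Cui et al. [5] combined the alternating direction method of multipliers (ADMM) with a pooling-adjacent-violators (PAV) routine. Recently, Wang et al. [1] joined the two lines in the multi-period sparse behavioral portfolio (MSBP) model, where the ranked outcomes are the gains of the individual periods. Their theorems assert convergence of an ADMM–PAV scheme to a critical point, without a rate. It is natural to ask whether this method, or any other, can reach accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$, as is possible for the convex model.

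Such questions are measured by the classes PLS of discrete local search problems [6] and CLS of continuous local search problems [7]. Neither is believed to be solvable in polynomial time. Fearnley et al. proved that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [8], and that finding a Karush–Kuhn–Tucker (KKT) point of a quadratic function on a cube is CLS-complete [9]. The latter result has been extended to unary coefficients [10] and to two negative eigenvalues [11]. For piecewise affine functions, Tian and So [12] proved that testing a given point for stationarity is hard.

These results do not settle the question for the MSBP model. The quadratic results rely on smooth negative curvature, whereas the MSBP objective is strictly convex once the gains are positive and their ranking is fixed. Moreover, with two assets a portfolio is determined by its scalar wealth path. Distant periods then interact only through one symmetric function, which is prescribed by the investor's preferences. We show that this interaction is nevertheless enough to simulate any signed sum of absolute values of affine functions.

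The contributions, for the regular instances and the weighting functions specified in Sections 2 and 3, are as follows:

(i) For weighting functions that are neither convex nor concave, including that of Tversky and Kahneman, computing an $\varepsilon$-critical portfolio is CLS-complete. Its limiting version is PLS-complete. Two assets suffice, and with one asset there is no decision to make.

(ii) On two-asset instances whose critical holdings lie in $(0,1)$, both problems remain hard when any fixed error below $1/2$ is allowed in every holding. The constant $1/2$ is optimal.

(iii) For convex weighting functions, a local minimizer can be approximated in polynomial time. The S-shaped value function alone therefore does not cause the hardness.

Sections 2 and 3 describe the preferences and the model. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Section 6 treats environmental, social, and governance (ESG) scores. Section 7 concludes.

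## 2. Cumulative prospect theory

Fix $\mu>0$, $\alpha\in(0,1)$ and a rational $\rho\in(0,1)$. Let $U(t)=t^\rho$ for $t\ge0$ and $U(t)=-\mu(-t)^\alpha$ for $t<0$. For $\mathbf y\in\mathbb R^m$ with sorted entries $y_{[1]}\le\dots\le y_{[m]}$, put
$$\Omega(\mathbf y)=-\sum_{i=1}^m c_iU(y_{[i]}),\qquad c_i=\omega\Big(\frac{m-i+1}{m}\Big)-\omega\Big(\frac{m-i}{m}\Big),$$
where $\omega$ is a fixed weighting function.

**Assumption 2.1.** *The function $\omega$ is increasing, with $\omega(0)=0$ and $\omega(1)=1$. Its values at rational points can be computed to $t$ bits in time polynomial in $t$ and the size of the argument, and $\min_i c_i\ge2^{-\mathrm{poly}(m)}$.*

**Assumption 2.2.** *The function $\omega$ is $C^2$ on $(0,1)$, and $\omega''$ takes both signs.*

Assumption 2.1 is in force throughout. Assumption 2.2 is needed only for the lower bounds.

Both hold for the Tversky–Kahneman function $\omega(p)=p^\gamma/(p^\gamma+q^\gamma)^{1/\gamma}$, where $q=1-p$ and $\gamma\in[1/2,1)$ is rational. Indeed, $\omega'$ has the sign of $\gamma(p^\gamma+q^\gamma)+pq^{\gamma-1}-p^\gamma$. This is positive, because the first term is at least $p^\gamma$ when $p\le q$ and the second is at least $p^\gamma$ when $p\ge q$. Also, $\omega'\to\infty$ at both endpoints. The values $\rho=\alpha=0.88$, $\mu=2.25$, $\gamma=0.61$ used in [1] are thus covered.

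Let $\Pi(\mathbf y)$ be the set of vectors $(c_{\mathrm{rank}(j)})_j$ obtained by ranking $\mathbf y$, with ties broken arbitrarily. If $\mathbf y$ has no zero entry, the Clarke subdifferential is [5]
$$\partial_C\Omega(\mathbf y)=\big\{-(\pi_jU'(y_j))_j:\ \pi\in\operatorname{conv}\Pi(\mathbf y)\big\}.\tag{2.1}$$
It contains the limiting subdifferential $\partial_L\Omega(\mathbf y)$.

## 3. The multi-period sparse behavioral portfolio model

There are $m$ periods and $n$ assets. Period $j$ has holdings $\mathbf w_j$, expected returns $\mathbf r_j$ and covariance matrix $H_j$. Write $H=\operatorname{diag}(H_j)$, $(G\mathbf w)_j=\mathbf r_j^\top\mathbf w_j$ and $(F\mathbf w)_j=\mathbf w_{j+1}-\mathbf w_j$. For $\tau_1,\tau_2\ge0$, the model of [1] is
$$\min_{E\mathbf w=\mathbf b}\ Q(\mathbf w)+\Omega(G\mathbf w),\qquad Q(\mathbf w)=\tfrac12\mathbf w^\top H\mathbf w+\tau_1\|\mathbf w\|_1+\tau_2\|F\mathbf w\|_1,\tag{3.1}$$
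where $E\mathbf w=\mathbf b$ stands for
$$\mathbf 1^\top\mathbf w_1=\xi_{\rm init},\qquad \mathbf 1^\top\mathbf w_{j+1}=(\mathbf 1+\mathbf r_j)^\top\mathbf w_j\ \ (j<m),\qquad(\mathbf 1+\mathbf r_m)^\top\mathbf w_m=\xi_{\rm term}.$$

All data are rational and written in binary, and $\|\cdot\|$ is the maximum norm. We write $O(t)$ for a quantity of norm at most $2^{\mathrm{poly}(S)}t$, where $S$ is the size of the problem being solved or reduced. The factor never depends on tolerances or auxiliary parameters. Hence a parameter that must be sufficiently small can be chosen with polynomially many bits.

**Definition 1.** *An instance is* regular *if every $H_j$ is positive definite, $\xi_{\rm term}>\xi_{\rm init}$, and no $\mathbf r_j$ is a multiple of $\mathbf 1$.*

In a regular instance, $\mathbf 1^\top\mathbf w_j$ and $\mathbf r_j^\top\mathbf w_j$ can be prescribed independently. The feasible gain vectors are therefore exactly those with mean $\bar y=(\xi_{\rm term}-\xi_{\rm init})/m>0$. In particular, there is a feasible $\mathbf w^0=O(1)$ with $G\mathbf w^0=\bar y\mathbf 1$. For any two periods there is also a *transfer direction* in $\ker E$, of norm $O(1)$, that moves one unit of gain from one to the other.

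**Definition 2.** *A portfolio $\mathbf w$ is* $\varepsilon$-critical *if $\|E\mathbf w-\mathbf b\|\le\varepsilon$ and there are $\mathbf p,\mathbf f,\mathbf y$ within $\varepsilon$ of $\mathbf w,F\mathbf w,G\mathbf w$, with $\mathbf y$ having no zero entry, such that*
$$\|H\mathbf w+\tau_1\mathbf g_p+\tau_2F^\top\mathbf g_f+G^\top\mathbf g_y-E^\top\boldsymbol\lambda\|\le\varepsilon\tag{3.2}$$
*for some $\boldsymbol\lambda$, $\mathbf g_p\in\partial\|\mathbf p\|_1$, $\mathbf g_f\in\partial\|\mathbf f\|_1$ and $\mathbf g_y\in\partial_C\Omega(\mathbf y)$. It is* limiting $\varepsilon$-critical *if one can take $\mathbf g_y\in\partial_L\Omega(\mathbf y)$.*

For $\varepsilon=0$ this is the system in [1, Definition 1], with the splitting multipliers eliminated. (The factor $1/2$ printed there before $H\mathbf w$ only rescales $H$.)

**Lemma 1.** *Every local minimizer of a regular instance is limiting $0$-critical.*

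*Proof.* Some period has a positive gain. If another had gain zero, transferring a small amount $t$ to it would lower the objective by at least $t^\rho\min_ic_i$ minus a constant multiple of $t$. So no gain vanishes, and $\Omega$ is Lipschitz near $G\mathbf w$. Fermat's rule and the sum and chain rules [13, Chapter 10] give the claim. □

## 4. Upper bounds for model (3.1)

### 4.1. Removing the reference point

For $0<a<1$, let $U_a$ equal $U$ on $[a,\infty)$ and continue along its tangent to the left of $a$. Then $U_a$ is concave, $0<U_a'\le1/a$, and $U_a'$ is $a^{-2}$-Lipschitz. Replacing $U$ by $U_a$ defines $\Omega_a$ and a *modified model*. For that model, (2.1) and Definition 2 apply with no restriction on $\mathbf y$.

**Lemma 2.** *For a regular instance there is $a=2^{-\mathrm{poly}(S)}$ with the following property. If $\varepsilon\le a$ and $\mathbf w$ is $\varepsilon$-critical for the modified model, then the associated $\mathbf y$ satisfies $y_j>a$ for all $j$.*

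*Proof.* Take a feasible $\mathbf w'=\mathbf w+O(\varepsilon)$ and multiply the vector in (3.2) by $\mathbf w'-\mathbf w^0\in\ker E$. For $a\le\bar y$ we have $U_a'(y_j)(y_j-\bar y)\le U'(\bar y)|y_j|$ and $\varepsilon U_a'\le1$. It follows that $\mathbf w'^\top H\mathbf w'\le O(1+\|\mathbf w'\|)$. Thus $\mathbf w=O(1)$, independently of $a$.

For small $a$, some $y_i$ is at least $\bar y/2$. Multiplying instead by the transfer direction from $i$ to $j$ gives
$$\pi_jU_a'(y_j)=\pi_iU_a'(y_i)+O(1)=O(1).$$
Since $\pi_j\ge\min_ic_i$, we obtain $U_a'(y_j)=O(1)$. Choose $a$ so small that $U'(a)$ exceeds this bound. □

The functions $\Omega$ and $\Omega_a$ agree near such a $\mathbf y$, so it suffices to find critical portfolios of the modified model. That model is coercive. Its global minimizer is a local minimizer of (3.1) by Lemma 2, so local minimizers of (3.1) exist.

### 4.2. Computing critical portfolios

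We say that a search problem is in a class if it reduces in polynomial time to a problem of that class.

**Theorem 1.** *Under Assumption 2.1, consider regular instances with $\varepsilon>0$ given in binary.*

*(a) Computing a limiting $\varepsilon$-critical portfolio is in PLS.*

*(b) Computing an $\varepsilon$-critical portfolio is in CLS.*

*(c) If $\omega$ is convex, a limiting $\varepsilon$-critical portfolio within $\varepsilon$ of a local minimizer can be computed in polynomial time.*

*Proof.* Assume $\varepsilon\le a$ and work in the modified model. Parametrize the feasible set as $\mathbf w^0+Z\mathbf t$, where $Z$ is a rational basis matrix of $\ker E$.

(a) Let $\beta=1/(a\varepsilon)$ and
$$\psi(\mathbf w)=Q(\mathbf w)+\min_{\mathbf y}\Big\{\Omega_a(\mathbf y)+\tfrac\beta2\|G\mathbf w-\mathbf y\|_2^2\Big\}.$$
By the rearrangement inequality, the minimum is attained on the cone of vectors ordered like $G\mathbf w$, with ties broken by index. On that cone the problem is strongly convex. Its solution $\mathbf y$ is a global minimizer, so $\beta(G\mathbf w-\mathbf y)\in\partial_L\Omega_a(\mathbf y)$ and $\|G\mathbf w-\mathbf y\|\le\varepsilon$.

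Let $\mathbf w^+$ minimize $Q+\frac\beta2\|G\,\cdot-\mathbf y\|_2^2$ over the feasible set. For feasible $\mathbf w$,
$$\psi(\mathbf w^+)\le\psi(\mathbf w)-\tfrac12(\mathbf w^+-\mathbf w)^\top H(\mathbf w^+-\mathbf w).$$
The optimality condition for $\mathbf w^+$, with $\mathbf p=\mathbf w^+$ and $\mathbf f=F\mathbf w^+$, gives (3.2) at $\mathbf w$ with error $O(\beta\|\mathbf w^+-\mathbf w\|)$. Hence there is $\eta\in(0,1)$ of polynomial bit length such that either $\mathbf w$ is limiting $\varepsilon$-critical or $\psi(\mathbf w^+)\le\psi(\mathbf w)-\eta$.

The ellipsoid method [14] computes $\mathbf y$, $\mathbf w^+$ and $\psi$ to polynomially many bits in polynomial time. The set $\{\psi\le\psi(\mathbf w^0)+1\}$ lies well inside a cube $\|\mathbf t\|\le O(1/a)$, on which $\psi$ is $O(1/a)$-Lipschitz. Take a sufficiently fine grid in this cube, with $\psi$ evaluated to accuracy $\eta/10$ as the cost. Let the neighbors of $\mathbf w$ be $\mathbf w^0$ and, if it lies in the cube, a grid approximation of $\mathbf w^+$. Every local optimum of this PLS instance is limiting $\varepsilon$-critical.

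(b) By (a) and [8], it remains to prove membership in PPAD. At each point $\mathbf t$ of a grid of mesh $h$, let $\Phi(\mathbf t)$ be a rational $h$-approximation of
$$Z^\top\big(H\mathbf w+\tau_1\operatorname{sign}\mathbf w+\tau_2F^\top\operatorname{sign}F\mathbf w+G^\top\mathbf g_y\big),$$
where $\mathbf g_y$ comes from one ranking of $G\mathbf w$. Interpolate linearly on the standard triangulation of the grid. Then $\Phi(\mathbf t)=Z^\top HZ\mathbf t+O(1/a)$.

Let $\mathbf t'$ be the projection of $\mathbf t-\Phi(\mathbf t)$ onto a cube centered at $0$. The map $\mathbf t\mapsto\mathbf t'$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding $\mathbf t$ with $\|\mathbf t-\mathbf t'\|\le h$ is in PPAD [15, Proposition 2.2]. The projection inequality $\mathbf t'^\top\Phi(\mathbf t)\le\mathbf t'^\top(\mathbf t-\mathbf t')$ gives $\mathbf t'=O(1/a)$. For a large enough cube, $\mathbf t'$ is therefore interior and $\|\Phi(\mathbf t)\|\le h$.

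Let $h'=O(h)$ bound the variation of $\mathbf w$, $F\mathbf w$ and $G\mathbf w$ on a simplex containing $\mathbf t$. Obtain $\mathbf p$ and $\mathbf f$ by setting to zero the entries of $\mathbf w$ and $F\mathbf w$ of modulus at most $h'$. Obtain $\mathbf y$ by splitting the sorted entries of $G\mathbf w$ at gaps larger than $2h'$ and averaging each group. The sign vectors used at the vertices are then subgradients at $\mathbf p$ and $\mathbf f$, and the rankings used there are rankings of $\mathbf y$. By convexity of the three subdifferentials, $\mathbf w$ is $O(h/a^2)$-critical. Choose $h$ small enough.

(c) Here $c_1\ge\dots\ge c_m$, so $\Omega_a$ is the maximum of the convex functions $-\sum_j\pi_jU_a(y_j)$ over all rearrangements $\pi$ of $\mathbf c$. The modified model is strongly convex, and the ellipsoid method approximates its minimizer to the required accuracy. □

## 5. Hardness analysis

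### 5.1. Preliminaries

The first part of the next lemma follows from the size bound for optimal values of linear programs. The second is Hoffman's bound. See [16, Chapter 10].

**Lemma 3.** *For a rational linear system of size $S$ there is $C=2^{\mathrm{poly}(S)}$ with two properties. If some point violates the system by at most $1/C$, the system is feasible. If it is feasible, every point lies within $C$ times its largest violation of a solution.*

Let $\operatorname{Sign}=\partial|\cdot|$. Our intermediate problem concerns functions
$$P(v)=a_0^\top v+\sum_{i=1}^Ne_i|A_i(v)|,\qquad A_i(v)=a_i^\top v+A_i(0),\quad e_i=\pm1,\quad v\in[-1,1]^d.\tag{5.1}$$
Additive constants are ignored, and other boxes are reduced to this one by rescaling coordinates.

**Definition 3.** *A pair $(v,s)$ is* critical *for $P$ if $s_i\in\operatorname{Sign}A_i(v)$ for all $i$ and $v$ minimizes over the box the linear function with gradient $a_0+\sum_ie_is_ia_i$. It is* pure *if $s_i=\pm1$ whenever $e_i=-1$. A* rounding *of the pair is a vector $\chi\in\{\pm1\}^d$ with $\chi_l=v_l$ whenever $|v_l|=1$.*

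The next proof uses the sawtooth approximation of the square due to Yarotsky [17]. The idea that optimality conditions carry gradients backward through a circuit is taken from [9].

**Lemma 4.** *Computing a rounding of a critical pair of (5.1) is CLS-hard.*

*Proof.* We reduce from finding a KKT point of a rational quadratic $J$ on $[0,1]^{n_0}$, which is CLS-hard [9]. Write $J$ as an affine function plus $\sum_h\frac12\gamma_hB_h(x)^2$, where $\gamma_h\ne0$ and each $B_h$ is a coordinate or the mean of two coordinates. By adding and subtracting squares, assume that every coordinate occurs among the $B_h$.

Let $k\ge10$ and $\delta=2^{-k}$. For each $h$, suppressed in the notation, introduce variables $u_i^\pm\in[0,3^i]$ and $z_i\in[-1,1]$ for $i=1,\dots,k$. Put
$$e=\operatorname{sign}\gamma_h,\qquad t_0=B_h(x),\qquad t_i=u_i^++u_i^-,\qquad u_i=u_i^+-u_i^-.$$
Obtain $P$ from $J$ by replacing each square term with
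$$|\gamma_h|\sum_{i=1}^k\Big(e2^{-i}t_{i-1}+2t_i+2\big|t_{i-1}-2^{-i}-u_i-\delta z_i\big|-\big|2u_i+\delta^2z_i\big|\Big).$$

At a critical pair, let $\mu_i/2$ and $s_i$ be the signs attached to the two absolute values. Set $\phi_{i-1}=e2^{-i}+\mu_i$ and $\phi_k=0$. Up to the factor $|\gamma_h|$, the gradient components for $u_i^+,u_i^-,z_i$ are
$$\phi_i+2(1-s_i)-\mu_i,\qquad\phi_i+2(1+s_i)+\mu_i,\qquad-\delta(\mu_i+\delta s_i),$$
and the coefficient of $t_0$ is $\phi_0$. We claim that if $|\phi_i|<1$, then $t_i=|u_i|$ and one of the following holds:

- (R) $(u_i,\mu_i)=\pm(t_i,\phi_i)$;
- (C) $t_i\le\delta^2$ and $|\mu_i|\le|\phi_i|+\delta$.

The first two components have a positive sum, so $u_i^+u_i^-=0$.

Suppose that $u_i^+>0$. If $u_i^+=3^i$, then $\mu_i=-2$ and the first component is positive, which is impossible. So that component vanishes, and $\mu_i=\phi_i+2(1-s_i)$. If $s_i=1$, (R) holds. Otherwise $2u_i+\delta^2z_i\le0$, so $t_i\le\delta^2$ and $z_i<0$. The third component is then nonnegative, which gives $\phi_i\le\mu_i\le\delta$ and hence (C). The case $u_i^->0$ is symmetric.

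Suppose that $u_i^\pm=0$. If $\mu_i>\delta$, then $z_i=1$ and so $s_i=1$. Nonnegativity of the first component gives $\mu_i\le\phi_i$. The case $\mu_i<-\delta$ is symmetric, so (C) holds. This proves the claim.

Downward induction now gives $|\phi_i|\le2^{-i}+(k-i)\delta<1$ and $|\mu_i|<2$ for all $i\ge1$. Therefore
$$t_{i-1}=2^{-i}+u_i+\delta z_i,\tag{5.2}$$
and $t_i\le2^{-i}+i\delta$ by upward induction. Since $\phi_{i-1}-et_{i-1}=\mu_i-eu_i-e\delta z_i$, both (R) and (C) imply $|\phi_{i-1}-et_{i-1}|\le|\phi_i-et_i|+3\delta$. Hence
$$|\phi_i-et_i|\le5k\delta\qquad(0\le i\le k).$$
Taking $i=0$, we see that $x$ minimizes over the cube a linear function with gradient $\nabla J(x)+O(k\delta)$.

It remains to recover $x$. Let $\chi_i$ be the entry of the rounding that belongs to $z_i$. If $t_i>6k\delta$, then (R) holds and $e\phi_i>\delta$. Thus $z_i=\operatorname{sign}\mu_i$ and $u_i=e\chi_it_i$. In all cases, $|u_i-e\chi_it_i|\le12k\delta$. By (5.2), the recursion $\hat t_k=0$, $\hat t_{i-1}=2^{-i}+e\chi_i\hat t_i$ gives $|\hat t_0-t_0|\le13k^2\delta$. So we can compute $\hat x=x+O(k^2\delta)$.

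For a suitable $\eta=O(k^2\delta)$, the inequality $\partial_lJ(\hat x)>\eta$ forces $x_l=0$, and $\partial_lJ(\hat x)<-\eta$ forces $x_l=1$. Form a linear system on the cube by imposing $x_l=0$, $\partial_lJ\ge0$ in the first case, $x_l=1$, $\partial_lJ\le0$ in the second, and $\partial_lJ=0$ otherwise. The point $\hat x$ violates it by $O(k^2\delta)$. For polynomially large $k$ it is feasible by Lemma 3, and linear programming returns a KKT point of $J$. □

**Lemma 5.** *Computing a rounding of a pure critical pair of (5.1) is PLS-hard.*

*Proof.* In a graph with $n_0$ vertices and nonnegative integer weights $W_{ll'}$, finding a cut that no single vertex move improves is PLS-complete [18]. For $s\in\mathbb R^{n_0}$, put $\operatorname{cut}(s)=\frac12\sum_{l<l'}W_{ll'}|s_l-s_{l'}|$. Let $s^{l,b}$ be $s$ with entry $l$ replaced by $b=\pm1$. Define the *options*
$$h_0(s)=\operatorname{cut}(s)+\sum_l(|s_l|-1)+\frac12,\qquad h_{l,b}(s)=\operatorname{cut}(s^{l,b})+\frac{3l+bs_l}{10n_0}.$$
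Each has the form $h_o=B_o+\sum_t|B_{ot}|$ with affine $B_o$ and $B_{ot}$.

Let $\mathcal P$ be the polytope of vectors $v=(\lambda,\mu)$ with $\lambda\ge0$, $\sum_o\lambda_o=1$ and $|\mu_{ot}|\le\lambda_o$. Define linear functions $A_l$ by
$$\sum_o\lambda_oB_o(s)+\sum_{o,t}\mu_{ot}B_{ot}(s)=A_0(v)+\sum_ls_lA_l(v).\tag{5.3}$$
Let $P$ be $-A_0-\sum_l|A_l|$ plus $M$ times the sum of the constraint violations of $\mathcal P$. This has the form (5.1), since $\max(t,0)=(t+|t|)/2$.

At a pure critical pair, let $s\in\{\pm1\}^{n_0}$ collect the signs attached to the terms $-|A_l|$. Then $v$ minimizes over the box the convex function obtained by replacing each $|A_l|$ with $s_lA_l$. By Lemma 3, a value of $M$ with polynomially many bits makes the penalty exact. Thus $v$ maximizes (5.3) on $\mathcal P$. The numbers $h_o(s)$ have distinct fractional parts, so $\lambda$ is the unit vector of the unique best option.

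If that option were $(l,b)$, then $\operatorname{cut}(s^{l,b})>\operatorname{cut}(s)$, so $b=-s_l$. But then $A_l(v)=b/(10n_0)$, contradicting $s_l\in\operatorname{Sign}A_l(v)$. Hence $h_0$ is best, and $s$ is a locally optimal cut. The coordinate of $v$ that belongs to the term $|s_l|$ of $h_0$ equals $s_l$, so any rounding reveals $s$. □

### 5.2. A two-asset market

Suppose that Assumption 2.2 holds. Fix rationals $\tau_1,\tau_2\ge0$ and $\sigma\in(0,1/10)$. Given $P$ as in (5.1), we build a market depending on a sufficiently small rational $\theta>0$. The factors hidden in $O(\cdot)$ depend on the size of $P$ but not on $\theta$.

The construction rests on one identity. If periods $j$ and $j'$ occupy ranks $t$ and $t+1$, their contribution to $\Omega$ is
$$-\frac{c_t+c_{t+1}}2\big(U(y_j)+U(y_{j'})\big)+\frac{c_t-c_{t+1}}2\,\big|U(y_j)-U(y_{j'})\big|.\tag{5.4}$$
Here $c_t-c_{t+1}=\omega''(p)/m^2$ for some $p$ within $1/m$ of $1-t/m$. Where $\omega''>0$, the last term ties two gains together, however far apart they are in time. Where $\omega''<0$, it supplies a concave absolute value. The self-financing constraint adds up gains, and will evaluate the affine functions.

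**Removing the box.** Put $\Lambda=1+\sum_{i=0}^N\|a_i\|_1$ and $M=2\Lambda/\sigma$. Append the $2d$ terms $+|M(v_l\pm1)|$ to $P$. From now on, $i$ ranges over all $N+2d$ terms. Any solution of
$$v\in\mathbb R^d,\qquad s_i\in\operatorname{Sign}A_i(v),\qquad a_0+\sum_ie_is_ia_i=0\tag{5.5}$$
gives a critical pair of the original $P$. Indeed, $|v_l|>1$ would contribute $\pm2M$ to component $l$, which the other terms cannot cancel. On the box, the appended terms contribute a normal vector.

Set $\tilde a_{il}=a_{il}-a_{i,l+1}$ with $a_{i,d+1}=0$, so that $a_i^\top v=\sum_l\tilde a_{il}(v_1+\dots+v_l)$.

**Periods.** Each period is labeled *rigid* or *soft*. In chronological order, they are:

1. Rigid *anchors*, one for each reset in item 3, together with rigid fillers.
2. For $l=1,\dots,d$, a soft *display* period $j_l$, followed by rigid *copies*, one for each feed of index $l$ in item 3.
3. For each $i$ and each sign $\pm$, a *run*. It consists of a soft period, a rigid *reset*, a soft *feed* for each $l$ with $\tilde a_{il}\ne0$, and a rigid *output*.
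4. A soft final period $m$.

The appended terms ensure that every display is followed by a copy. Pair each reset with its anchor and each feed with its copy, and call these pairs *wires*. The outputs of runs $(i,+)$ and $(i,-)$ form *pair $i$*. All other periods are unpaired. In a pair $q=(j,j')$, the first member is the reset, the feed, or the $+$ output.

**Ranks and levels.** By continuity of $\omega''$, there are a constant $\omega_0>0$ and disjoint rational intervals $I_0,I_{+1},I_{-1}\subset(0,1)$ such that
$$\omega''\ge6\omega_0\ \text{ on }I_0,\qquad \omega_0/2\le\pm\omega''\le\omega_0\ \text{ on }I_{\pm1}.$$
Assign the ranks $1,\dots,m$ to the periods so that each pair receives consecutive ranks $t,t+1$. The interval $[1-\frac{t+1}m,1-\frac{t-1}m]$ must lie in $I_0$ for a wire and in $I_{e_i}$ for pair $i$. The two feed wires belonging to $(i,l)$ receive four consecutive ranks, with the $+$ wire on top exactly when $\tilde a_{il}>0$. This is possible once the fillers make $m$ a large constant multiple of the number of other periods.

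Give each unpaired period, reset wire and pair $i$ the *level* $L=1+t/m$, where $t$ is its lowest rank. For any pair $q$ with ranks $t,t+1$ and level $L_q$, write
$$K_q=\tfrac12(c_t-c_{t+1})L_q^{\rho-1}.$$
For the two feed wires of $(i,l)$, let $t$ be the lowest of their four ranks and choose rational levels
$$L^-_{il}=1+\frac tm,\qquad L^+_{il}=L^-_{il}+\frac{\nu\,\tilde a_{il}}{|K_i|L_i}+O(\theta).\tag{5.6}$$
Here $\nu>0$ is independent of $\theta$, satisfies $1/\nu=O(1)$, and is small enough that all these shifts have modulus below $1/(2m)$.

All levels lie in $[1,2]$ and are ordered like the ranks. They coincide only within pairs, and distinct levels differ by at least $1/O(1)$. With $K=\omega_0/(2m^2)$,
$$K_q\ge3K\ \text{ for wires},\qquad K/4\le e_iK_i\le K.\tag{5.7}$$
Let $\bar c_j$ be the decision weight of an unpaired period $j$, or the mean of the two weights of its pair.

**Wealth and returns.** Set $y_j^*=\theta L_j$, except that for the $+$ output of pair $i$ we choose a rational
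$$y_j^*=\theta L_i+\theta^{10}\big(\nu A_i(0)/|K_i|+O(\theta)\big).\tag{5.8}$$
Let $x_j^*=1+y_1^*+\dots+y_j^*$, $\xi_{\rm init}=x_0^*=1$ and $\xi_{\rm term}=x_m^*$.

On displays put $h_j=1/2$ and $\eta_j=\theta^8/(\frac12-3\sigma)$. On the other periods put $\eta_j=1/10$, and let $h_j$ alternate between $\sigma$ and $1-\sigma$ along the subsequence of those periods. Define
$$\mathbf r_j=\frac{y_j^*}{x_{j-1}^*}\,\mathbf 1+\eta_j\,(-h_j,\ 1-h_j)^\top.$$
Then $\|\mathbf r_j\|\le1/5$.

Write the wealth after period $j$ as $x_j^*(1+z_j)$, and let $\Delta z_j=z_j-z_{j-1}$. All vectors $z,\zeta$ below vanish at indices $0$ and $m$. The feasible portfolios are exactly
$$\mathbf w_j(z)=x_{j-1}^*(1+z_{j-1})\,(1-h_j,\ h_j)^\top+\frac{x_j^*\Delta z_j}{\eta_j}\,(-1,\ 1)^\top.\tag{5.9}$$
Put $\mathbf w^*=\mathbf w(0)$ and define the linear maps
$$W(\zeta)=\mathbf w(\zeta)-\mathbf w^*,\qquad Y_j(\zeta)=(GW(\zeta))_j=x_j^*\zeta_j-x_{j-1}^*\zeta_{j-1},$$
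$$V_l(\zeta)=\theta\,\Delta\zeta_{j_l},\qquad D_q=Y_j-Y_{j'}\ \text{ for }q=(j,j'),$$
$$\Psi^*(\zeta)=(\tau_1\operatorname{sign}\mathbf w^*+\tau_2F^\top\operatorname{sign}F\mathbf w^*)^\top W(\zeta).$$

All entries of $\mathbf w^*$ and $F\mathbf w^*$ have modulus at least $\sigma/2$. At a display, both entries of $\mathbf w_j^*$ are positive and lie strictly between their values in the adjacent periods. The corresponding block of the vector defining $\Psi^*$ is therefore $\tau_1\mathbf 1$, which is orthogonal to $(-1,1)^\top$. Hence $\Psi^*(\zeta)=O(\|\zeta\|)$, although $W(\zeta)$ is only $O(\theta^{-8}\|\zeta\|)$.

**Covariances.** Let $\Gamma=\rho\theta^{\rho-1}$, so that $1\le\Gamma\le1/\theta$. Choose rationals $g_1,\dots,g_{m-1}=O(\Gamma)$ such that, for all $\zeta$,
$$\sum_{j<m}g_j\zeta_j=\Gamma\theta\nu\,a_0^\top V(\zeta)+\Gamma\sum_j\bar c_jL_j^{\rho-1}Y_j(\zeta)-\Psi^*(\zeta)+O(\theta^4\|\zeta\|).\tag{5.10}$$
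Let $k_j=\theta^{-5}$ on soft periods and $k_j=\theta^{-20}$ on rigid periods. Put $B_0=0$ and $B_j=B_{j-1}+1-g_j$. In terms of the independent linear forms $X'=\mathbf 1^\top\mathbf w_j/x_{j-1}^*$ and $X=(\mathbf 1+\mathbf r_j)^\top\mathbf w_j/x_j^*$, define
$$\mathbf w_j^\top H_j\mathbf w_j=k_j(X-X')^2+(B_{j-1}+1)X^2-B_{j-1}X'^2.$$
As a form in $(X',X)$, this has positive trace and determinant $k_j-B_{j-1}(B_{j-1}+1)$. The determinant is positive because $B_{j-1}=O(1/\theta)$. So the instance is regular. Summation over the periods gives
$$(H\mathbf w(z))^\top W(\zeta)=\sum_jk_j\Delta z_j\Delta\zeta_j+\sum_{j<m}g_j(1+z_j)\zeta_j.\tag{5.11}$$

Finally, set $\varepsilon=\theta^{40}$. By Assumption 2.1, all data are computable in time polynomial in the size of $P$ and $\log(1/\theta)$.

### 5.3. Hardness

Let $\mathbf w$ be any $\varepsilon$-critical portfolio of this market, with the vectors supplied by Definition 2. Put
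$$\Psi(\zeta)=(\tau_1\mathbf g_p+\tau_2F^\top\mathbf g_f)^\top W(\zeta),\qquad\mathcal Z=\{\zeta:\ \Delta\zeta_j=0\text{ on rigid periods}\}.$$

**Lemma 6.** *There is $\hat z\in\mathcal Z$ with $\hat z=O(\theta^4)$, $\mathbf w=\mathbf w(\hat z)+O(\theta^{11})$ and $\Psi(\hat z)\ge\Psi^*(\hat z)$. There are also $s_q\in\operatorname{Sign}(y_j-y_{j'})$, one for each pair $q=(j,j')$, such that for all $\zeta\in\mathcal Z$,*
$$\theta^{-5}\sum_j\Delta\hat z_j\Delta\zeta_j+(\Psi-\Psi^*)(\zeta)+\Gamma\Big(\theta\nu\,a_0^\top V(\zeta)+\sum_qK_qs_qD_q(\zeta)\Big)=O(\Gamma\theta^3\|\zeta\|).\tag{5.12}$$
*If $\mathbf g_y\in\partial_L\Omega(\mathbf y)$, then $s_i=\pm1$ whenever $e_i=-1$.*

*Proof.* Define $z$ by $x_j^*(1+z_j)=\mathbf 1^\top\mathbf w_{j+1}$ for $0<j<m$. Since $\|E\mathbf w-\mathbf b\|\le\varepsilon$ and $\eta_j\ge\theta^8$, we have $\mathbf w=\mathbf w(z)+O(\theta^{32})$. Multiply the vector in (3.2) by $W(\zeta)\in\ker E$. Using $H=O(\theta^{-20})$, (2.1) and (5.11), we obtain
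$$\sum_jk_j\Delta z_j\Delta\zeta_j+\sum_{j<m}g_j(1+z_j)\zeta_j+\Psi(\zeta)-\sum_j\pi_jU'(y_j)Y_j(\zeta)=O(\theta^4\|\zeta\|).\tag{5.13}$$

We first note that $\Psi(\zeta)\ge\Psi^*(\zeta)$ whenever $\mathbf w(\zeta)=\mathbf w+O(\theta)$. Consider an entry where $\mathbf g_p\ne\operatorname{sign}\mathbf w^*$. There $\mathbf p$ is zero or has the sign opposite to $\mathbf w^*$. Both $\mathbf g_p-\operatorname{sign}\mathbf w^*$ and $W(\zeta)$ then have the sign opposite to $\mathbf w^*$, so their product is positive. The same argument applies to $\mathbf g_f$.

Take $\zeta=z$ in (5.13). If $y_j<\theta/2$, then $Y_j(z)=y_j-y_j^*+O(\theta^{32})<0$, so $-\pi_jU'(y_j)Y_j(z)\ge0$. This covers every period with a loss. For the other periods, $U'(y_j)=O(1/\theta)$. Thus
$$\sum_jk_j(\Delta z_j)^2\le O(\theta^{-1})\,(\|z\|+\|z\|^2).$$
Since $\|z\|^2\le m\sum_j(\Delta z_j)^2$, we get $z=O(\theta^4)$. The same inequality then gives $\Delta z_j=O(\theta^{11})$ on rigid periods.

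Let $\hat z\in\mathcal Z$ have the same increments as $z$ on all soft periods except the last. Then $\hat z-z=O(\theta^{11})$. The increments at displays are unchanged, so (5.9) gives $\mathbf w(\hat z)=\mathbf w+O(\theta^{11})$. In particular, $\Psi(\hat z)\ge\Psi^*(\hat z)$.

Now $y_j=\theta L_j+O(\theta^4)$. Hence $U'(y_j)=\Gamma L_j^{\rho-1}(1+O(\theta^3))$, and $\mathbf y$ has the assigned ranking up to swaps within pairs. So $\pi_j=\bar c_j$ for unpaired periods. For a pair $q=(j,j')$ with ranks $t,t+1$,
$$(\pi_j,\pi_{j'})=(\bar c_j,\bar c_j)+\tfrac12(c_t-c_{t+1})\,s_q\,(-1,1),\qquad s_q\in\operatorname{Sign}(y_j-y_{j'}).$$
Substitute these expressions and (5.10) into (5.13). For $\zeta\in\mathcal Z$ the rigid terms vanish, and (5.12) follows.

Finally, near $\mathbf y$ the function $\Omega$ is a sum of functions of disjoint sets of variables. If $e_i=-1$, the summand (5.4) of pair $i$ is the minimum of two smooth functions. Its limiting subgradients are among their two gradients, which correspond to $s_i=\pm1$. □

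**Lemma 7.** *All entries of $\mathbf w$ lie in $(0,1)$. There is a critical pair $(v',s')$ of $P$ such that*
$$(\mathbf w_{j_l})_2=\tfrac12+(\tfrac12-3\sigma)v_l'+O(\theta)\qquad(l=1,\dots,d).\tag{5.14}$$
*If $\mathbf w$ is limiting $\varepsilon$-critical, the pair can be chosen pure.*

*Proof.* **Step 1: coordinates on $\mathcal Z$.** For each wire $q$, put $R_q=D_q/\theta$. Let $\zeta\in\mathcal Z$. It vanishes on the anchors, and $\theta\zeta_j=V_1+\dots+V_l$ on the copies following $j_l$. On rigid periods, $Y_j(\zeta)=y_j^*\zeta_j$. It follows that
$$\zeta_j=R_q/L_q\ \text{ at the reset of wire }q,$$
$$Y_j(\zeta)=L_q(V_1+\dots+V_l)+\theta R_q\ \text{ at a feed of index }l\text{ with wire }q.$$
Since $x_j^*\zeta_j=x_{j-1}^*\zeta_{j-1}+Y_j(\zeta)$, these formulas determine $\zeta$ along every run. Conversely, they define an element of $\mathcal Z$ for any $(V,R)$. So $(V,R)$ is a coordinate system on $\mathcal Z$, and $\zeta=O(\theta^{-1}\|(V,R)\|)$.

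At the output of run $(i,\pm)$, whose reset wire we call $q_\pm$,
$$\zeta_j=\frac{R_{q_\pm}}{L_{q_\pm}}+\sum_{l:\,\tilde a_{il}\ne0}L_{il}^\pm(V_1+\dots+V_l)+O(\theta\|(V,R)\|).$$
Subtracting the two outputs and using (5.6) gives
$$|K_i|D_i(\zeta)/\theta=\nu a_i^\top V+T_i(R)+O(\theta\|(V,R)\|),\tag{5.15}$$
where $T_i(R)=|K_i|L_i(R_{q_+}/L_{q_+}-R_{q_-}/L_{q_-})$. Each reset wire occurs in only one $T_i$. By (5.7),
$$\sum_i|T_i(R)|\le2K\|R\|_1.\tag{5.16}$$

Let $\mathcal E(\zeta)$ be the sum of the first two terms of (5.12), divided by $\Gamma\theta$. Then (5.12) becomes
$$\mathcal E(\zeta)+\nu a_0^\top V+\sum_{\text{wires}}K_qs_qR_q+\sum_ie_is_i\big(\nu a_i^\top V+T_i(R)\big)=O(\theta\|(V,R)\|).\tag{5.17}$$

Write the coordinates of $\hat z$ as $\theta^9(v,u)$. We have $y_j=y_j^*+Y_j(\hat z)+O(\theta^{11})$. Dividing the differences within pairs by $\theta^{10}$, and using (5.8) and (5.15), yields
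$$s_q\in\operatorname{Sign}\big(u_q+O(\theta)\big)\ \text{ for wires},\qquad s_i\in\operatorname{Sign}\Big(\nu A_i(v)+T_i(u)+O(\theta)\big(1+\|(v,u)\|\big)\Big).\tag{5.18}$$

**Step 2: bounds on $v$ and $u$.** Take $\zeta=\theta^{-9}\hat z$ in (5.17). By Lemma 6, $\mathcal E(\zeta)\ge0$. We use the fact that $s\in\operatorname{Sign}(t+t')$ implies $st\ge|t|-2|t'|$. Up to an error $O(\theta)(1+\|(v,u)\|)$, the other terms satisfy the following bounds.

- The wires contribute at least $3K\|u\|_1$.
- An original term $i$ contributes at least $-\nu\|a_i\|_1\|v\|-|T_i(u)|$.
- An appended term contributes at least $\nu(|A_i(v)|-M)-|T_i(u)|$.

Since $|v_l-1|+|v_l+1|-2=2\max(|v_l|-1,0)$, inequality (5.16) gives
$$2\nu M(\|v\|-1)+K\|u\|_1\le\nu(\Lambda-1)\|v\|+O(\theta)\big(1+\|(v,u)\|\big).$$
For small $\theta$, the right side is at most $\nu\Lambda\|v\|+\nu+K\|u\|_1/2$. By the choice of $M$, we conclude that $\|v\|\le1+\sigma$ and $u=O(1)$.

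**Step 3: the limiting system.** Since $\Delta\hat z_{j_l}=\theta^8v_l$, formula (5.9) gives
$$\mathbf w_{j_l}=\tfrac12\mathbf 1+(\tfrac12-3\sigma)v_l\,(-1,1)^\top+O(\theta).$$
These entries lie in $[2\sigma,1-2\sigma]$. In all other periods, $\mathbf w_j=(1-h_j,h_j)^\top+O(\theta)$. Thus all entries of $\mathbf w$ lie in $(0,1)$. Moreover, $\mathbf p$ and $\mathbf f$ have the same signs as $\mathbf w^*$ and $F\mathbf w^*$, so $\Psi=\Psi^*$.

Step 2 also gives $\hat z=O(\theta^8)$. Consequently $\mathcal E(\zeta)=O(\theta\|(V,R)\|)$ for every $\zeta\in\mathcal Z$, and we may delete it from (5.17).

Taking $V=0$ and $R$ a unit vector gives $|s_q|\le2/3+O(\theta)<1$ for every wire. By (5.18), $u=O(\theta)$. Taking $R=0$ and using (5.18) again gives
$$a_0+\sum_ie_is_ia_i=O(\theta),\qquad s_i\in\operatorname{Sign}\big(A_i(v)+O(\theta)\big).$$

Consider the linear system in $(v',s')$ consisting of $a_0+\sum_ie_is_i'a_i=0$ and
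$$s_i'=s_i,\ \ s_iA_i(v')\ge0\quad\text{if }|s_i|=1;\qquad |s_i'|\le1,\ \ A_i(v')=0\quad\text{if }|s_i|<1.$$
Its size is polynomial in that of $P$, independently of $\theta$, and $(v,s)$ violates it by $O(\theta)$. Lemma 3 provides a solution with $v'=v+O(\theta)$. This solves (5.5), and so gives a critical pair satisfying (5.14). Purity follows from the last assertion of Lemma 6. □

**Theorem 2.** *Let Assumptions 2.1 and 2.2 hold. Fix rationals $\tau_1,\tau_2\ge0$ and a distance $D\in[0,1/2)$. Consider regular instances with $n=2$, $\xi_{\rm init}=1$ and $\|\mathbf r_j\|\le1/5$, given with $\varepsilon>0$ in binary, under the promise that all $\varepsilon$-critical portfolios lie in $(0,1)^{2m}$.*

*(a) Computing a vector within distance $D$ of some $\varepsilon$-critical portfolio is CLS-hard.*

*(b) Computing a vector within distance $D$ of some limiting $\varepsilon$-critical portfolio is PLS-hard. So is computing one within distance $D$ of some local minimizer.*

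*(c) At distance $1/2$, the equal-weight vector $\frac12\mathbf 1$ solves all three problems.*

*In particular, on regular instances, computing an $\varepsilon$-critical portfolio is CLS-complete, and computing a limiting $\varepsilon$-critical portfolio is PLS-complete.*

*Proof.* Choose a rational $\sigma\in(0,1/10)$ with $4\sigma\le\frac12-D$, and build the market of Section 5.2. Each smallness condition on $\theta$ has the form $\theta\le2^{-\mathrm{poly}(S)}$, so the construction takes polynomial time. Lemma 7 verifies the promise.

Let $\hat{\mathbf w}$ be within $D$ of an $\varepsilon$-critical portfolio. By (5.14), $(\hat{\mathbf w}_{j_l})_2>1/2$ if $v_l'=1$, and $(\hat{\mathbf w}_{j_l})_2<1/2$ if $v_l'=-1$. Comparing these holdings with $1/2$ therefore gives a rounding of a critical pair of $P$. The pair is pure in the limiting case. Lemmas 4, 5 and 1 prove (a) and (b). Part (c) follows from the promise, and completeness follows from Theorem 1. □

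**Remark 1.** For the scheme of [1], the stronger PLS bound applies. Its $\mathbf y$-step sorts a target vector $\hat{\mathbf y}$ and minimizes $\sum_tf_t(y_t)$ subject to $y_1\le\dots\le y_m$, where $f_t(y)=-c_tU(y)+\frac\beta2(y-\hat y_t)^2$. At a KKT point of this problem, a tie of exactly the ranks $t,t+1$ requires $f_t'\le0\le f_{t+1}'$. But if $c_t<c_{t+1}$, then
$$f_t'-f_{t+1}'=(c_{t+1}-c_t)U'+\beta(\hat y_{t+1}-\hat y_t)>0.$$
So pairs with $e_i=-1$ are never tied, and the critical pair in Lemma 7 is pure. Under any penalty schedule, reaching $\varepsilon$-criticality with such a $\mathbf y$ in polynomial time on all regular instances would solve every PLS problem in polynomial time.

**Remark 2.** Losses are often weighted by a second increasing function [3, 5]. This changes none of the results. Section 4 returns portfolios with gains only, and the proof of Lemma 1 is unchanged. At portfolios with losses, Lemma 6 uses only that the subgradients of $\Omega$ have nonpositive entries.

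## 6. Extension to ESG-based behavioral portfolios

The ESG model of [1] is (3.1) with adjusted returns $\tilde{\mathbf r}_j=(1-\kappa)\mathbf r_j+\kappa\boldsymbol\varsigma_j/c$ and their covariance matrices $\tilde H_j$. Here $\kappa\in[0,1)$ is a preference parameter, $\boldsymbol\varsigma_j$ is a score vector, and $c>0$ is a scale. For deterministic scores, $\tilde H_j=(1-\kappa)^2H_j$.

**Corollary 1.** *Theorem 1 holds for the ESG model when the adjusted instance is regular. Theorem 2, with its conditions imposed on the adjusted data, holds for all fixed rational $\kappa\in[0,1)$ and $c>0$ and any fixed rational scores of the two assets.*

*Proof.* The map $(\mathbf r_j,H_j)\mapsto(\tilde{\mathbf r}_j,\tilde H_j)$ and its inverse are computable in polynomial time. Apply the map for the upper bounds. For the lower bounds, apply its inverse to the market of Section 5.2. □

## 7. Conclusion

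This study classified the computation of critical portfolios on regular instances of the MSBP model. With Tversky–Kahneman preferences, the Clarke and limiting versions are complete for CLS and PLS, respectively. Unless CLS is solvable in polynomial time, no method can replace asymptotic convergence by a running time polynomial in the input size and $\log(1/\varepsilon)$. Under the same hypothesis, on the two-asset instances of Theorem 2, no polynomial-time method improves by a fixed amount on the distance guarantee of equal weights.

These are worst-case statements. The constructed covariance matrices have polynomial bit length but exponentially large entries and condition numbers, so the results do not contradict good performance on market data. Two cases remain open: well-conditioned covariance matrices, and strictly concave weighting functions, for which the wires of Section 5.2 are unavailable.
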